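# MINIMAX REGRET OF SLIDING-BUFFER LEARNING ON CONVEX LOSSES WITH CANCELLING PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient transport keeps recent records and re-evaluates their gradients as a predictor changes. Its regret bound of order $\sqrt{T(1+d)}$, for horizon $T$ and delay $d$, needs a stationary convex loss. Its experiments include drifting neural losses whose gradient increments are nearly orthogonal. How far can such cancellation replace convexity, and how much can a buffer then help? We study 1-Lipschitz losses on the unit ball that consist of a convex part and a perturbation. Over any $n$ consecutive rounds, the perturbation's gradient increments between models at distance $r$ sum to at most $\sqrt n\min\{Lr,1\}$ in norm. For learners that keep the $B$ latest records and make polynomially many evaluations, we determine the dimension-free minimax regret up to absolute constants, for all $d,B<T$ and $1\le L\le\infty$. Without delay or buffer, it is $\Theta(\sqrt T\log T)$ at $L=1$ and $\Theta(T^{3/4})$ at $L=\infty$. The lower bound allows randomization and re-evaluation at arbitrary models. For $B\le d$, a new algorithm attains it with no re-evaluation. At $L=1$, the lower bound holds under every eviction rule, and constant-rate gradient transport with $d,B\le T^{2/3}$ suffers $\Omega(T^{2/3})$.

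## 1 INTRODUCTION

A warehouse forecasts demand and orders the stock that would be best if the forecast were right. Sales are reported weeks later. The forecast affects the order through an optimization problem, so the cost of one order is seldom convex in the forecaster's parameters. Different orders may bend the cost in unrelated directions, however, and these bends may largely disappear from a sum (*cancellation*).

Anonymous (2027) treats such delayed decision-focused problems with implicit gradient transport for online mirror descent (IGT-OMD). That algorithm corrects each arriving gradient by the changes in $B$ buffered gradients (*increments*). Its regret is $O(\sqrt{T(1+d)})$ for $B\le d$, accurate inner solves, and a stationary convex loss with quadratic growth. Its Assumption A4 bounds the alignment of the increments. On a drifting neural task, the measured mean alignment is 1.00–1.08, close to the value 1 for orthogonal vectors. Yet small alignment does not change the order of that regret bound.

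Could small alignment support a guarantee for drifting nonconvex losses? We assume it on every window of rounds, for the nonconvex part only, and find the best guarantee that follows.

**Contributions. (1) Determine the limit.** We prove matching upper and lower bounds in horizon, delay, sliding-buffer size and smoothness. The lower bound is for high dimension and a bounded number of evaluations. **(2) Attain it cheaply.** For $B\le d$, gradient descent with one rate per dyadic time scale is optimal and uses only decision-time gradients. **(3) Locate gradient transport.** On smooth losses with $d,B\le T^{2/3}$, IGT-OMD has worst-case regret $\Omega(T^{2/3})$ at every constant rate.

### 1.1 Related Work

**Gradient transport and delay.** Arnold et al. (2019) introduce implicit transport. The closest work is Anonymous (2027), which supplies our feedback clock, buffer rule and alignment condition. Amoh et al. (2026) give a lower bound caused by inner-solver error; our inner solves are exact. The delay term is classical (Weinberger & Ordentlich, 2002; Quanrud & Khashabi, 2015).

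**Nonconvex online learning.** Global regret bounds are known with an optimization oracle and dimension dependence (Suggala & Netrapalli, 2020), under hidden convexity (Barakat et al., 2026), and in random order (Garber et al., 2020; Sherman et al., 2021). We use gradients, adversarial order and dimension-free constants. We know of no earlier minimax bound for our class.

**Limited reuse.** Chen et al. (2022) count memory bits in continual learning. Mavrothalassitis et al. (2024) count gradients for minimizing growing sums, and Ryabchenko et al. (2025) limit the number of pending outcomes. We limit access to arrived records.

**Borrowed tools.** We use Fenwick's (1994) indexing and dyadic chaining of Rademacher–Menshov type. Dyadic time scales appear in strongly adaptive learning (Daniely et al., 2015). Paying for errors with negative squared movements is standard in optimistic methods (Rakhlin & Sridharan, 2013); we create such a term at every scale. Hiding random directions behind flat regions follows Woodworth & Srebro (2016).

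## 2 Problem Formulation

### 2.1 Delayed Feedback with a Sliding Buffer

Let $\Omega$ be the Euclidean unit ball in $\mathbb R^p$. Losses $F_1,\dots,F_T$ are fixed in advance. In round $t$, the learner plays $\theta_t\in\Omega$, and record $t-d$ then arrives. The learner may now evaluate $F_s$ and $\nabla F_s$ at any points of $\Omega$, for any $s\ge1$ with $t-d-B\le s\le t-d$. It makes at most $M$ evaluations in total. Its numerical memory and other computation are unrestricted. Its regret is

$$R_T=\sum_{t=1}^TF_t(\theta_t)-\min_{u\in\Omega}\sum_{t=1}^TF_t(u).$$

In decision-focused learning, $F_t(\theta)$ is the true cost of the decision induced by $\theta$. The gradient $\nabla F_s(\theta_s)$ uses the decision already made (*decision-time gradient*), while other evaluations require a new inner solve. Every loss sequence arises in this way: take inner objective $\|w-\theta\|^2/2$ and outer loss $F_t(w)$. In that realization, frozen transport sees only decision-time gradients, and full re-evaluation sees $\nabla F_s(\theta_t)$.

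### 2.2 Losses with Cancelling Increments

An index set as a subscript denotes a sum, so $F_I=\sum_{t\in I}F_t$. For $L\in[1,\infty]$, put $\omega(r)=\min\{Lr,1\}$, with $\omega(0)=0$. The class $\mathcal F(L)$ contains the sequences with the following properties on $\Omega$.

**P1: Bounded gradients.** $\|\nabla F_t\|\le1$.

**P2: A convex part.** $F_t=U_t+H_t$, where both parts are continuously differentiable and $U_t$ is convex. The learner is not told this decomposition.

**P3: Cancellation.** For every interval $I$ of rounds and all $x,y\in\Omega$,

$$\|\nabla H_I(x)-\nabla H_I(y)\|\le\sqrt{|I|}\,\omega(\|x-y\|).\tag{1}$$

To connect (1) with A4, write $u_t=\nabla H_t(x)-\nabla H_t(y)$. The inequality in A4 is

$$\Big\|\sum_{t\in I}u_t\Big\|^2\le\rho\sum_{t\in I}\|u_t\|^2.\tag{2}$$

If each $\nabla H_t$ is $L$-Lipschitz and bounded by 1, then (2) gives (1) after dividing the losses by $2\sqrt\rho$. Our condition covers all windows and pairs of models, whereas A4 concerns one trajectory. It places no alignment restriction on the convex part.

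## 3 Dyadic Descent Algorithm

Why should a single learning rate fail? Condition (1) compares gradients at common points, but a moving learner evaluates each record at a different point. The resulting error depends on its movement at every time scale. We use larger rates on shorter scales, which produces a negative regret term for each of these movements.

Let $K=2^J$. For $0<k<K$, let $2^{j(k)}$ be the largest power of two dividing $k$, and put $k^\pm=k\pm2^{j(k)}$. Given weights $\delta_0>0$ and $\delta_1,\dots,\delta_{J-1}\ge0$, let $\lambda_j=\delta_0+\dots+\delta_j$. From vectors $g_0,g_1,\dots$, *dyadic descent* computes

$$z_0=0,\qquad z_k=\Pi_\Omega\Big(z_{k^-}-\frac1{\lambda_{j(k)}}\sum_{i=k^-}^{k-1}g_i\Big),\tag{3}$$

where $\Pi_\Omega$ is Euclidean projection.

**Algorithm 1** Dyadic descent with decision-time gradients

1. Pad with zero losses so that $T$ is a power of two.
2. Let $h$ be the least power of two with $h\ge\max\{d+1,\min\{L^2,\sqrt T\}\}$. If $h\ge T$, always play 0.
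3. Otherwise split the rounds into $K=T/h$ blocks $I_0,\dots,I_{K-1}$.
4. Set $\delta_j=40\sqrt T\min\{L,\sqrt{K/2^j}\}+2\sqrt{Th}\,\mathbf 1\{j=0\}$.
5. Throughout block $i$, play $y_i=z_{\max\{i-1,0\}}$.
6. When the block's records have arrived, feed $g_i=\nabla F_{I_i}(y_i)$ to (3).

The point $z_{i-1}$ needs only blocks up to $i-2$, which arrive in time because $h\ge d$.

**Cost and memory.** The algorithm evaluates each record once, stores $O(\log T)$ vectors, and keeps no arrived records.

## 4 Theoretical Analysis

Throughout, $T\ge2$, $M\ge1$, $0\le d,B<T$ and $1\le L\le\infty$ are known to the learner. The letters $c,C$ denote positive absolute constants. Define

$$V(x)=L\log(1+x/L),\qquad X=\min\Big\{T^{1/4},\sqrt{T/(B+1)}\Big\},$$

with $V(x)=x$ for $L=\infty$, and set

$$\Gamma=\sqrt{1+d}+\log\min\{L,T\}+V(X).$$

**Does cancellation allow low regret?** The first result competes with the global best model in any dimension.

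**Theorem 1 (Upper bound).** *A deterministic learner making $T^{O(1)}$ evaluations has $R_T\le C\sqrt T\,\Gamma$ on every sequence in $\mathcal F(L)$. If $B+1\le\max\{\sqrt T,16(d+1)\}$, Algorithm 1 is such a learner.*

**Takeaway.** Neither stationarity nor convexity of the individual losses is needed. At $L=1$, decision-time gradients lose only an additive $\sqrt T\log T$ relative to the convex rate.

**Can re-evaluation or randomization do better?** The next result allows both.

**Theorem 2 (Lower bound).** *Let $p\ge CT^2\log(2MT)$. For every randomized learner making at most $M$ evaluations, some fixed sequence in $\mathcal F(L)$ has $\mathbb E R_T\ge c\sqrt T\,\Gamma$. Each loss in this sequence has $L$-Lipschitz gradient.*

| Class | Dimension-free minimax regret, up to constants |
|---|---|
| $L=1$ | $\sqrt{T(1+d)}+\sqrt T\log\frac{T}{B+1}$ |
| $L=\infty$ | $\sqrt{T(1+d)}+\min\{T^{3/4},\,T/\sqrt{B+1}\}+\sqrt T\log T$ |

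Table 1: The two ends of the smoothness range, for a sliding buffer and a sufficiently large polynomial evaluation budget.

**Takeaway.** With the capacity $B\le d$ analyzed for IGT-OMD, no re-evaluation schedule improves on the guarantee of Algorithm 1 by more than a constant. Larger buffers do help. At $L=\infty$ and $d=0$, the gain begins at $B\approx\sqrt T$ and grows polynomially.

**Would another eviction rule remove the logarithm?** Suppose the learner chooses which $B$ arrived records to keep after each round. A discarded record cannot be evaluated again.

**Theorem 3 (Arbitrary eviction).** *For $L=1$, Theorem 2 also holds for these learners.*

**Takeaway.** At $L=1$ and bounded delay, dimension-free regret $O(\sqrt T)$ requires keeping a constant fraction of all records. Appendix B.4 shows that the $L=1$ lower bounds survive imposing (2) itself for any fixed $\rho>1$, in exponentially large dimension.

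**How close is IGT-OMD to this limit?** Under constant delay, its queue-damped rule applies one rate $\eta$ to every nonzero update. With full re-evaluation, the update is

$$\theta_{t+1}=\theta_t-\eta\Big(\nabla F_{t-d}(\theta_t)+\sum_{s=t-d-B}^{t-d-1}\big[\nabla F_s(\theta_t)-\nabla F_s(\theta_{t-1})\big]\Big),$$

where $\theta_1=0$ and $F_s=0$ for $s\le0$. In the realization of Section 2.1, the frozen variant uses the direction $\nabla F_{t-d}(\theta_{t-d})$.

**Proposition 1 (Constant-rate transport).** *Let $T\ge C$, $p\ge T$ and $d,B\le T^{2/3}$. For every $\eta>0$, there are quadratic losses in $\mathcal F(1)$ on which both variants stay in $\Omega$ and have $R_T\ge cT^{2/3}$.*

**Takeaway.** At bounded delay, Algorithm 1 improves polynomially on these versions of IGT-OMD, however their rate is tuned.

## 5 Conclusion

Cancellation permits sublinear global regret on drifting nonconvex losses. With a sliding buffer and polynomially many evaluations, the best dimension-free order is $\sqrt T\,\Gamma$.

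**Limitations and future work.** We assume constant delay, exact evaluations, and cancellation on all windows and model pairs. Measurements along one trajectory do not verify that assumption. The lower bounds use high dimension and black-box access, and they do not exclude constant-factor gains such as those observed for transport. The large-buffer learner establishes tightness but is not practical. The best eviction rule for unbounded $L$ remains open.

## A PROOF OF THE UPPER BOUND

We use one elementary estimate in both appendices. The ratio $\min\{L,s\}/s$ is within a factor two of $V'(s)$, and $\log2\le V(1)\le1$. Comparing a sum with an integral therefore gives

$$cV(x)\le\sum_{i\ge0:\ 2^{i/2}\le x}\min\{L,2^{i/2}\}\le CV(x)\qquad(x\ge1).\tag{4}$$

Also $V(ax)\le aV(x)$ for $a\ge1$, so padding $T$ to a power of two changes only constants. In this appendix, $u$ is a best comparator.

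### A.1 Dyadic identities

For points $x_0,\dots,x_K$ with $K=2^J$, define their *variations* by

$$Q_j=\sum_{i=0}^{K/2^j-1}\|x_{(i+1)2^j}-x_{i2^j}\|^2.$$

Put $D_k=\{k^-,\dots,k-1\}$. For any functions $f_0,\dots,f_{K-1}$,

$$\sum_{i=0}^{K-1}[f_i(x_{i+1})-f_i(x_K)]=\sum_{k=1}^{K-1}[f_{D_k}(x_k)-f_{D_k}(x_{k^+})].\tag{5}$$

This follows by induction on $J$. Apply the identity to the two halves, with terminal points $x_{K/2}$ and $x_K$. The remaining difference is the term $k=K/2$.

Next put $\Delta_k=\|x_{k^+}-x_{k^-}\|^2-\|x_{k^+}-x_k\|^2-\|x_k-x_{k^-}\|^2$. The $\Delta_k$ with $j(k)=j$ sum to $Q_{j+1}-Q_j$. Hence

$$\sum_{k=1}^{K-1}\lambda_{j(k)}\Delta_k=\sum_{j<J}\delta_j\big(\|x_K-x_0\|^2-Q_j\big).\tag{6}$$

**Lemma 1 (A negative term at every scale).** *Run (3), set $z_K=u$, and let $Q_j$ be the variations of $z_0,\dots,z_K$. Then*

$$\sum_{i<K}\langle g_i,z_{i+1}-u\rangle\le\tfrac12\sum_{j<J}\delta_j(1-Q_j).$$

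*Proof.* The optimality condition for the projection, tested at $z_{k^+}$, gives $\langle g_{D_k},z_k-z_{k^+}\rangle\le\lambda_{j(k)}\Delta_k/2$. Sum over $k$ and use (5), (6) and $\|u\|\le1$. ∎

**Lemma 2 (Cost of linearization).** *Split the rounds into $K=2^J$ intervals $I_i$ of equal length. Let $x_0,\dots,x_K\in\Omega$ have variations $Q_j$, with $x_K=u$. For any $y_i\in\Omega$, put $Z=\sum_{i<K}\|y_i-x_{i+1}\|^2$ and $w_j=\min\{L,\sqrt{K/2^j}\}$. Then*

$$\sum_i[F_{I_i}(y_i)-F_{I_i}(u)]\le\sum_i\langle\nabla F_{I_i}(y_i),y_i-u\rangle+4\sqrt T\Big[w_0(1+Z)+\sum_{j<J}w_j(1+Q_j)\Big].$$

*Proof.* Define $E_I(x)=H_I(x)+\langle\nabla H_I(x),u-x\rangle-H_I(u)$. By convexity of $U_{I_i}$, it suffices to bound $\sum_iE_{I_i}(y_i)$ by the last term. We have $E_I(u)=0$ and

$$E_I(x)-E_I(y)=\big[H_I(x)-H_I(y)-\langle\nabla H_I(y),x-y\rangle\big]+\langle\nabla H_I(x)-\nabla H_I(y),u-x\rangle.$$

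Since $\Omega$ has diameter 2, condition (1) gives $|E_I(x)-E_I(y)|\le4\sqrt{|I|}\,\omega(\|x-y\|)$.

Consider at most $N$ such differences, each for an interval of length $T/N$, whose squared distances sum to at most $Q$. By Cauchy–Schwarz, their total is at most

$$4\sqrt{T/N}\min\{L\sqrt{NQ},N\}\le4\sqrt T\min\{L,\sqrt N\}(1+Q).$$

Use this with $N=K$ and $Q=Z$ to replace each $y_i$ by $x_{i+1}$. Then apply (5) to $f_i=E_{I_i}$. The terms with $j(k)=j$ satisfy the same estimate with $N=K/2^j$ and $Q=Q_j$. ∎

### A.2 Algorithm 1

If $h\ge T$, then $R_T\le T\le\sqrt{Th}$. Otherwise apply Lemma 2 with $x_i=z_i$. Here $Z\le4Q_0$ and $\|g_i\|\le h$, so

$$\sum_i\langle g_i,y_i-z_{i+1}\rangle\le h\sqrt{KZ}\le\sqrt{Th}\,(1+Q_0).$$

Lemmas 1 and 2, the choice of $\delta_j$, and (4) now give

$$R_T\le\tfrac12\sum_j\delta_j(1-Q_j)+\tfrac12\sum_j\delta_j(1+Q_j)\le C\sqrt T\big(\sqrt h+V(\sqrt{T/h})\big).$$

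If $L\ge T^{1/4}$, then $\sqrt{T/h}\le T^{1/4}$. Otherwise $V(\sqrt{T/h})\le L\log(1+\sqrt T/L^2)\le2V(T^{1/4})$. In both cases $\min\{L,T^{1/4}\}\le2V(T^{1/4})$. Thus

$$R_T\le C\sqrt T\big(\sqrt{1+d}+V(T^{1/4})\big).$$

If $B+1\le\sqrt T$, then $X=T^{1/4}$. If $\sqrt T<B+1\le16(d+1)$, then $V(T^{1/4})\le T^{1/4}\le4\sqrt{1+d}$. This proves the second sentence of Theorem 1.

### A.3 Learning inside a stored epoch

Assume now that $B+1>\max\{\sqrt T,16(d+1)\}$. Let $h$ be the least power of two with $h\ge d+1$, and let $n=2^\nu$ be the largest power of two with $n\le(B+1)/2$. Then $n\ge2h$ and $\sqrt{T/n}\le CX$. Split the rounds into *epochs* of length $n$.

We construct virtual plays $\tilde\theta_t$. Each is computable once record $t-1$ has arrived, by evaluating only records of that record's epoch. The learner plays $\theta_t=\tilde\theta_{t-d}$, with $\tilde\theta_t=0$ for $t\le1$. By P1,

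$$\sum_tF_t(\theta_t)\le\sum_tF_t(\tilde\theta_t)+h\sum_{t<T}\|\tilde\theta_{t+1}-\til\theta_t\|.\tag{7}$$

**Lemma 3 (Approximate proximal step).** *Let $I$ be an interval of $m$ rounds, $\kappa=\min\{L\sqrt m,\sqrt T\}$, $2\kappa\le\lambda\le CT$, and $z\in\Omega$. With $O(T^4)$ gradients of $F_I$, one can find $z'\in\Omega$ such that, for all $x\in\Omega$,*

$$F_I(z')-F_I(x)\le\tfrac\lambda2\big(\|x-z\|^2-\|x-z'\|^2-\|z'-z\|^2\big)+\kappa\big(\|x-z'\|^2+3m/T\big).$$

*Proof.* Put $\Phi=F_I+\frac\lambda2\|\cdot-z\|^2$, $\mu=\lambda/2-\kappa\ge0$ and $\varepsilon=\kappa m/T\ge1/T$. For either value of $\kappa$, we have $\sqrt m\,\omega(r)r\le\kappa r^2+\varepsilon$. Hence P2 and P3 give

$$\Phi(x)\ge\Phi(y)+\langle\nabla\Phi(y),x-y\rangle+\mu\|x-y\|^2-\varepsilon.\tag{8}$$

Run $N$ projected gradient steps on $\Phi$ with rate $2/(G\sqrt N)$, where $G=m+2\lambda\ge\|\nabla\Phi\|$. The linear regret bound of Zinkevich (2003) gives $\frac1N\sum_i\langle\nabla\Phi(y_i),y_i-x\rangle\le2G/\sqrt N$ for the iterates $y_i$ and every $x\in\Omega$. This is at most $\varepsilon$ for some $N=O(T^4)$.

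Let $z'$ be the mean iterate and $\bar\Phi$ the mean of the $\Phi(y_i)$. Averaging (8) over $y=y_i$ gives $\Phi(x)\ge\bar\Phi+\mu\|x-z'\|^2-2\varepsilon$. Averaging it over $x=y_i$, with $y=z'$, gives $\bar\Phi\ge\Phi(z')-\varepsilon$. Combine the two inequalities. ∎

Split an epoch $I$ into $K'=n/h$ blocks, indexed from zero, with block losses $f_k$. For $0\le j<\log_2K'$, define

$$\kappa_j=\min\{L\sqrt{h2^j},\sqrt T\},\qquad\delta'_j=2\kappa_j+3\sqrt{Th}\,\mathbf 1\{j=0\},\qquad\Lambda=\sum_j\delta'_j.$$

The terms with $\kappa_j<\sqrt T$ form a geometric series. There are at most $1+2\log_2\min\{L,T\}$ others. Therefore

$$\Lambda\le C\sqrt T\big(\sqrt{1+d}+\log\min\{L,T\}\big).\tag{9}$$

Given a starting point $\hat z_0$, obtain $\hat z_k$ by applying Lemma 3 to $f_{D_k}$, with $z=\hat z_{k^-}$ and $\lambda=\delta'_0+\dots+\delta'_{j(k)}$. The virtual play in block $k$ is $\hat z_k$. Let $S_I$ be the length of the path $\hat z_0,\dots,\hat z_{K'-1}$.

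**Lemma 4 (Epoch guarantee).** *For every $x\in\Omega$,*

$$\sum_{t\in I}F_t(\tilde\theta_t)+2hS_I\le F_I(x)+\Lambda\big(\|x-\hat z_0\|^2+n/T\big).$$

*Proof.* Set $\hat z_{K'}=x$. Let the extended path have variations $Q'_j$ and length $S'\ge S_I$. By Lemma 3, (5) and (6),

$$\sum_k[f_k(\hat z_{k+1})-f_k(x)]\le\tfrac12\sum_j\delta'_j\big(\|x-\hat z_0\|^2-Q'_j\big)+\sum_j\kappa_j\Big(Q'_j+\frac{3n}{2T}\Big).$$

Replacing each $\hat z_{k+1}$ by $\hat z_k$ and adding $2hS_I$ costs at most

$$3hS'\le3\sqrt{hnQ'_0}\le\tfrac32\sqrt{Th}\,(Q'_0+n/T).$$

Every $Q'_j$ cancels, and the remaining terms give the claim. ∎

### A.4 Linking the epochs

Run (3) with $K=T$ and weights to be chosen below. When epoch $I_i$ has arrived, perform $n$ steps using

$$g_{in+r}=\tfrac1n\nabla F_{I_i}(z_{in+r}),\qquad0\le r<n.$$

Start epoch $I_i$ at $\hat z_0=z_{in}$, which depends only on earlier epochs. Set $z_T=u$, let $Q_j$ be the variations of $z_0,\dots,z_T$, and put

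$$\bar Z=\tfrac1n\sum_{i,r}\|z_{in+r}-z_{in}\|^2.$$

The binary expansion of $r$ writes $z_{in+r}-z_{in}$ as a sum of at most one increment from each level $j<\nu$. Each level-$j$ increment is used at most $2^j$ times. With $s_j=\sqrt{2^j/n}$, we have $\sum_{j<\nu}s_j<3$. The Minkowski and Cauchy–Schwarz inequalities give

$$\bar Z\le\Big(\sum_{j<\nu}s_j\sqrt{Q_j}\Big)^2\le3\sum_{j<\nu}s_jQ_j.\tag{10}$$

The jump out of epoch $I_i$ has length at most $S_{I_i}+\|z_{(i+1)n}-z_{in}\|$. Thus the whole virtual path has length at most $2\sum_iS_{I_i}+\sqrt{TQ_\nu/n}$. Apply Lemma 4 with $x=z_{in+r}$, average over $r$, and use (7) and $h\le n$:

$$R_T\le\tfrac1n\sum_{r,i}[F_{I_i}(z_{in+r})-F_{I_i}(u)]+\Lambda(1+\bar Z)+\sqrt{ThQ_\nu}.$$

For each $r$, apply Lemma 2 with $x_i=z_{in}$ and $y_i=z_{in+r}$. Its quantity $Z$ averages to at most $2\bar Z+2Q_\nu$. Its linear term averages to $\sum_s\langle g_s,z_s-u\rangle$, which exceeds the left side of Lemma 1 by at most $\sqrt{TQ_0}$. With $w_j=\min\{L,\sqrt{T/(n2^j)}\}$, we obtain

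$$\begin{aligned}R_T\le{}&\tfrac12\sum_j\delta_j(1-Q_j)+\sqrt{TQ_0}+\sqrt{ThQ_\nu}+\Lambda(1+\bar Z)\\&+4\sqrt T\Big[w_0(1+2\bar Z+2Q_\nu)+\sum_{j<J-\nu}w_j(1+Q_{\nu+j})\Big].\end{aligned}$$

By (10) and $\sqrt Q\le1+Q$, everything after the first sum is at most $\sum_{j<J}c_j(1+Q_j)$. The coefficients $c_j\ge0$ depend only on $T,d,B,L$, and $c_0>0$. By (4) and (9),

$$\sum_jc_j\le C\big(\Lambda+\sqrt T\,V(\sqrt{T/n})\big)\le C\sqrt T\,\Gamma.$$

Choosing $\delta_j=2c_j$ gives $R_T\le2\sum_jc_j$. This completes the proof of Theorem 1. ∎

## B PROOFS OF THE LOWER BOUNDS

### B.1 The hard losses

Each record will have a useful slope in a hidden direction. That slope can be observed only with keys supplied by later records. A convex term makes the nonconvex remainder telescope over time.

**Keys.** Take $q=\lceil CT\log(2MT)\rceil$ and $T+1$ orthogonal coordinate blocks of dimension $q$. In these blocks, draw independent uniform vectors $v,e_1,\dots,e_T\in\{\pm q^{-1/2}\}^q$. Let $x^0$ be the component of $x$ in the block of $v$, and define

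$$y=\langle v,x\rangle,\qquad a_s=6\sqrt T\langle e_s,x\rangle,\qquad u=\tfrac12v+\frac1{2\sqrt T}\sum_se_s\in\Omega.$$

At $x=u$, we have $y=\|x^0\|=1/2$ and every $a_s=3$.

**Scalar functions.** Fix smooth functions $b,\chi,\psi$ with bounded first and second derivatives, as follows.

- The function $b$ takes values in $[0,1]$, vanishes on $(-\infty,1]$, and equals 1 on $[2,\infty)$.
- The function $\chi$ takes values in $[0,1]$, equals 1 on $[-1,1]$, and vanishes outside $[-2,2]$.
- The function $\psi\ge0$ vanishes on $[3,\infty)$, is at least 1 on $(-\infty,2]$, and satisfies $\psi''\ge|b''|+(b')^2$.

To obtain $\psi$, take a large nonnegative bump supported in $[0,3]$ and integrate it twice from the right. Note that $\psi+b\ge1$ everywhere.

**Terms at one scale.** For a power of two $m\le T/8$, put

$$r=\sqrt{m/T},\qquad\alpha=\frac{\min\{L,1/r\}}{\sqrt T},$$

$$P_{m,t}=\frac1m\sum_{s=t-m+1}^tb(a_s),\qquad\Psi_{m,t}=\frac1m\sum_{s=t-m+1}^t\psi(a_s).$$

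Scale $m$ is active in the rounds $m\le t\le T-2m$, of which there are at least $T/2$. If $m\ge\max\{\sqrt T,B+1\}$, each active round receives a *slope term*, with parts

$$U=\alpha\big(\Psi_{m,t}-yP_{m,t}+\|x^0\|^2\big),\qquad H=\alpha\,y\chi(y/r)\,\big(P_{m,t}-P_{m,t+2m}\big).\tag{11}$$

If $1/r\le L$, each active round receives a *step term*, with parts

$$U=T^{-1/2}\,\Psi_{m,t},\qquad H=T^{-1/2}\big(P_{m,t}-P_{m,t+2m}\big).\tag{12}$$

Let $U_t$ and $H_t$ be the sums of these parts over all scales, divided by an absolute constant $C_0$.

**Lemma 5 (Membership).** *For large enough $C_0$, the losses $F_t=U_t+H_t$ belong to $\mathcal F(L)$ and have $L$-Lipschitz gradients.*

*Proof. Convexity.* Consider $\psi(a)-b(a)\langle v,x^0\rangle+\|x^0\|^2$ for $\|x^0\|\le1$. Its second derivative in a direction $(s,w)$ is

$$(\psi''-b''y)s^2-2b's\langle v,w\rangle+2\|w\|^2\ge(|b's|-\|w\|)^2\ge0.$$

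The convex part of (11) is a positive multiple of an average of such functions. The convex part of (12) is convex because $\psi$ is.

*Derivatives of the convex parts.* The $e_s$ are orthonormal. Hence $P_{m,t}$ and $\Psi_{m,t}$ have gradient norm at most $C/r$ and Hessian norm at most $C/r^2$. In (11), this gives

$$\|\nabla U\|\le C\alpha/r\le C\sqrt T/m,\qquad\|\nabla^2U\|\le C\alpha/r^2\le CL\sqrt T/m.$$

In (12), it gives $\|\nabla U\|\le C/\sqrt m$ and $\|\nabla^2U\|\le CL/\sqrt m$. Summed over the permitted scales, these bounds are $C$ and $CL$.

*Cancellation.* Each perturbation has the form $\varphi_t-\varphi_{t+2m}$. In (11), $\varphi_t=\alpha y\chi(y/r)P_{m,t}$. The factor $y\chi(y/r)$ and its first two derivatives are bounded by $2r$, $C$ and $C/r$. Thus

$$\|\nabla\varphi_t\|\le C\alpha\le C/\sqrt m,\qquad\|\nabla^2\varphi_t\|\le C\alpha/r\le CL/\sqrt m.$$

The final two bounds also hold for $\varphi_t=T^{-1/2}P_{m,t}$ in (12), since $1/r\le L$ there.

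The active rounds in a window of length $n$ form an interval. Summing $\varphi_t-\varphi_{t+2m}$ over it leaves at most $4\min\{n,m\}$ terms. Over powers of two,

$$\sum_m\frac{\min\{n,m\}}{\sqrt m}\le C\sqrt n.$$

Hence the total perturbation on the window has gradient norm at most $C\sqrt n$ and Hessian norm at most $CL\sqrt n$. Dividing by $C_0$ proves (1). The case $n=1$, with the bounds on the convex parts, proves the other claims. ∎

### B.2 Proof of Theorem 2

**The delay term.** Use losses $\sigma_ix_1$ on $N=\lfloor T/(d+1)\rfloor$ blocks of length $d+1$, with independent signs $\sigma_i$, followed by zeros. No play in block $i$ depends on $\sigma_i$. Khintchine's inequality $\mathbb E|\sum_i\sigma_i|\ge\sqrt{N/2}$ gives

$$\mathbb ER_T\ge c\sqrt{T(1+d)}.\tag{13}$$

**The keys stay hidden.** Now use the losses of Appendix B.1. Let the *clock* $\tau$ be the number of records that have arrived. Call a point *safe at clock $\tau$* if $|a_s|<1$ for all $s>\tau$, and $|y|<r$ for every slope scale.

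Define a simulated run as follows. At clock $\tau$, answer each evaluation after replacing $\chi$ by 1 and $b(a_s)$ by 0 for $s>\tau$. These replacements change nothing near a safe point. Writing $P^\tau$ for the truncated average, a slope term becomes

$$\alpha\big(\Psi_{m,t}+\|x^0\|^2-yP^\tau_{m,t+2m}\big).\tag{14}$$

An accessible record satisfies $\tau-B\le t\le\tau$. All indices in $P_{m,t+2m}$ exceed $t+m>\tau$, so the last term of (14) vanishes. Truncated step terms involve only $e_1,\dots,e_\tau$.

Consequently, every point played or queried at clock $\tau$ of the simulated run is independent of $v$ and of the $e_s$ with $s>\tau$. For a fixed $x\in\Omega$ and a random key $e$, Hoeffding's inequality gives

$$\mathbb P\big(|\langle e,x\rangle|\ge1/(6\sqrt T)\big)\le2e^{-q/(72T)}.$$

Since $r\ge T^{-1/2}$, all these points are safe with probability at least $1-2(M+T)(T+1)e^{-q/(72T)}\ge1-1/T$. On this event, induction over the evaluations shows that the true and simulated runs coincide.

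**Safe points are costly.** The play $\theta_t$ is chosen at a clock below $t$, so $P_{m,t+2m}(\theta_t)=0$ at every scale. Each slope term is then nonnegative at $\theta_t$, whereas it equals $-\alpha/4$ at $u$. Each step term is at least $T^{-1/2}$ at $\theta_t$, because $\psi+b\ge1$, whereas it vanishes at $u$. Summing over active rounds gives

$$C_0R_T\ge\frac{\sqrt T}8\sum_{\text{slope scales}}\min\{L,\sqrt{T/m}\}+\frac{\sqrt T}2\,\#\{\text{step scales}\}.$$

The slope scales are exactly those with $\sqrt8\le\sqrt{T/m}\le X$. The step scales are those with $\sqrt8\le\sqrt{T/m}\le\min\{L,\sqrt T\}$. Always $R_T\ge-2T$, so the failure event costs at most 2 in expectation. By (4),

$$\mathbb ER_T\ge c\sqrt T\big(V(X)+\log\min\{L,T\}\big)-C\sqrt T.\tag{15}$$

The learner's worst-case expected regret over fixed sequences satisfies both (13) and (15). A convex combination with a small constant weight on (15) proves the theorem. ∎

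### B.3 Proof of Theorem 3

A learner that chooses its records can hold some until their keys arrive. We add noise so that these few records reveal too little about $v$.

Put $\beta=((B+1)/T)^{1/10}$. Since $L=1$, we have $\Gamma\le C(\sqrt{1+d}+\log(1/\beta))$. By (13), we may assume $\beta\le1/4$.

**Modified losses.** Use only slope terms, at the scales $\beta^2T\le m\le T/8$. These satisfy $m\ge\sqrt T$, $r\ge\beta$ and $\alpha=T^{-1/2}$. To each active perturbation add

$$-\beta^2P_{m,t+2m}\,\langle\xi_{m,t},x\rangle,$$

where the $\xi_{m,t}$ are independent $N(0,I/q)$ vectors in the block of $v$.

A matrix with at most $q$ such columns has operator norm at most 3, except with probability $e^{-q/2}$ (Davidson & Szarek, 2001). Thus, with probability at least $1-1/(3T)$, every scale, window $I$ and vector $w$ satisfy

$$\sum_{t\in I}|\langle\xi_{m,t},w\rangle|\le3\sqrt{|I|}\,\|w\|.$$

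If this event fails, use zero losses instead. On the event, the added terms at scale $m$, summed over $I$, have gradient and Hessian norms at most $C\beta^2\sqrt{|I|}/r^2$. These bounds sum over scales to $C\sqrt{|I|}$. Lemma 5 therefore holds with a larger $C_0$. The added terms change the total loss of $u$ by at most $C\beta^2\log(1/\beta)\sqrt T\le C\sqrt T$.

**Information about $v$.** Simulate the run as in Appendix B.2. A slope term and its noise now sum to

$$\alpha\big(\Psi_{m,t}+\|x^0\|^2\big)-\beta^2P^\tau_{m,t+2m}\langle\zeta_{m,t},x\rangle,$$

where $\zeta_{m,t}=\xi_{m,t}+\gamma v$ and $\gamma=1/(\beta^2\sqrt T)$. The run reads $\zeta_{m,t}$ only if it evaluates record $t$ at a clock $\tau>t+m$. That record has occupied a buffer slot for more than $m$ rounds. Total occupancy is at most $TB$, so the run reads at most $N=\lfloor2B/\beta^2\rfloor$ of these vectors over all scales.

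Given $v$, the vectors are independent $N(\gamma v,I/q)$, and are independent of the other keys and the learner's randomness. We may therefore supply them from a list of length $N$, in order of first use.

If the list instead had mean zero, the run would be independent of $v$. The probability that some played or queried point has $|y|\ge\beta$ would then be at most $2(M+T)e^{-q\beta^2/2}$. Under this mean-zero law, the likelihood ratio of the true list has second moment $e^{qN\gamma^2}$, and

$$N\gamma^2\le\frac{2B}{\beta^6T}\le2\beta^4\le\frac{\beta^2}4.$$

By Cauchy–Schwarz, the true probability is at most $\sqrt{2(M+T)}\,e^{-q\beta^2/8}\le1/(3T)$.

Future keys remain independent of the simulated run, so the earlier union bound applies to them. With probability at least $1-1/T$, the noise bound holds, all points are safe, and the two runs coincide. The added terms vanish at safe plays. There are at least $c\log(1/\beta)-C$ scales, each contributing at least $\sqrt T/(8C_0)$. Hence

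$$\mathbb ER_T\ge c\sqrt T\log(1/\beta)-C\sqrt T.$$

Combining this with (13) proves the theorem. ∎

### B.4 Imposing the alignment ratio itself

Fix $\rho>1$ and $L=1$. Theorems 2 and 3 remain true, with $c$ depending on $\rho$, if (2) is required on all windows and model pairs and $p$ is also a multiple of $2^T$.

In such dimensions there are symmetric orthogonal matrices $A_1,\dots,A_T$ that anticommute pairwise. For example, let $A_t$ be the tensor product of $t-1$ copies of $\mathrm{diag}(1,-1)$, the $2\times2$ swap matrix, and an identity. For every $w$, the vectors $A_tw$ are orthogonal and have norm $\|w\|$.

Given a hard sequence and $0<\varepsilon<1/4$, use the losses $\varepsilon F_t+\sigma_tx^\top A_tx/8$, with fresh independent signs $\sigma_t$. Count the new quadratic as part of the perturbation. The sequence lies in $\mathcal F(1)$. For two models differing by $w$, its increments satisfy

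$$\Big\|\sum_{t\in I}u_t\Big\|\le(\tfrac14+\varepsilon)\sqrt{|I|}\,\|w\|,\qquad\|u_t\|\ge(\tfrac14-\varepsilon)\|w\|.$$

Thus (2) holds for small enough $\varepsilon$. A learner for the original sequence can simulate the new terms itself. These terms have mean zero at $\theta_t$ and at the original comparator, so the lower bounds are multiplied only by $\varepsilon$. ∎

### B.5 Proof of Proposition 1

Let $m=\lceil T^{2/3}\rceil$. If $\eta<20/m$, use the loss $-x_1$ for $\lfloor m/40\rfloor$ rounds and zero afterward. The first coordinate stays in $[0,1/2]$, so $R_T\ge\lfloor m/40\rfloor/2$.

Suppose $\eta\ge20/m$. Take orthonormal vectors $v,e_1,e_2,\dots$ and put $e_0=0$. Use $\lfloor T/(2m)\rfloor$ phases, each with $m$ active rounds followed by $m$ zero losses. Any remaining losses are zero. In the active rounds of phase $i$, set $U_t(x)=\langle g_t,x\rangle$, with

$$g_t=\frac{e_{i-1}-e_i}{2\eta m},\qquad H_t(x)=-\frac{\mathbf 1\{i\ge2\}}{20\sqrt m}\langle v,x\rangle\big(1-2\langle e_{i-1}+e_i,x\rangle\big).$$

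Both parts have gradient norm at most $1/2$. If a window $I$ contains $n_i\le m$ active rounds of phase $i$, then

$$\|\nabla^2H_I\|\le\frac{4}{20\sqrt m}\Big(\sum_in_i^2\Big)^{1/2}\le\frac{\sqrt{|I|}}5.$$

So the sequence belongs to $\mathcal F(1)$.

Let $z_t=-\eta\sum_{s<t}g_s$, with $g_s=0$ outside active rounds. During phase $i$, this path moves from $e_{i-1}/2$ to $e_i/2$ and then waits for $m$ rounds. Since $d,B\le m$, the points $z_{s-d},\dots,z_{s+B}$ lie on this segment for every active round $s$ of the phase. Both $H_s$ and $\nabla H_s$ vanish there. By induction, all transport increments vanish, and both variants play $\theta_t=z_{t-d}\in\Omega$.

Nonzero vectors $g_s$ at most $d$ rounds apart are equal. Hence $\langle g_t,\theta_t\rangle\ge\langle g_t,z_t\rangle$. Expanding $\|z_{t+1}\|^2$ and summing gives

$$\sum_tF_t(\theta_t)\ge-\frac{\|z_{T+1}\|^2}{2\eta}\ge-\frac1{8\eta}\ge-\frac m{160}.$$

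For large $T$, at least $T/4$ active rounds belong to phases $i\ge2$. Therefore $\sum_tF_t(v)\le-T/(80\sqrt m)\le-3m/320$, and $R_T\ge m/320$. ∎
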